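\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{The Range of Quantum Filtering for Irreducible Finite-Level Systems Driven by Gaussian Fields at Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the closure of the set of conditional states that arbitrary measurements of the output fields can produce in a stationary, irreducible, finite-level Markovian quantum system. The inputs are white noise fields in any zero-mean jointly Gaussian state with no pure mode, and all outputs are accessible. We show that the only obstruction is an upstream subsystem in equilibrium with the inputs, about which nothing can be learned. Every state of the rest of the system, including every pure state and every state maximally entangled with the observer, can be heralded to any accuracy, however high the temperature. Consequently, for traceless coupling operators, the system and its output are in a product state if the entropy production vanishes, and are entangled over all sufficiently long time windows otherwise. The heralding probability is positive, but we give no lower bound for it. For a weakly driven two-level system we also show that all adaptive homodyne filters stay uniformly away from the pure states.
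\end{abstract}

\section{Introduction}

Belavkin's filtering equation \cite{VPB92,BvHJ07} describes the state of an open quantum system conditioned on a measurement of its output fields. Nurdin \cite{Nurdin14} derived it for systems with several inputs in a zero-mean jointly Gaussian state, under linear measurements of the outputs. Other treatments of thermal and squeezed inputs are given in \cite{GMS14,Gough25,GR26,OAG26}. These equations tell us how the conditional state moves once a measurement has been chosen. They do not tell us how much can be learned about the system from an output that carries thermal noise.

With vacuum inputs, complete monitoring keeps a pure state pure. A thermal input, in contrast, is one half of a pure state whose other half is out of the observer's reach. Even ideal homodyne detection then leaves an unmonitored decoherence channel \cite{OAG26}, and the known remedy is to measure the purification of the bath as well \cite{GMWS14}. For linear systems there are temperature-dependent bounds on what Gaussian measurements can achieve \cite{GMS13}. For a fixed diffusive measurement, the manifold explored by the filter can be found by Lie algebraic methods \cite{SER25}. A related question is whether a system is entangled with its thermal bath. In solvable quadratic models, such entanglement can be absent at high temperature or at small bias \cite{EP02,HL09,PE23}, although a thermally damped oscillator remains entangled with a separate coherent probe field \cite{MDC10}. To our knowledge, neither the set of conditional states under arbitrary measurements nor the entanglement with the output has been determined for general finite-level systems.

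We answer both questions for irreducible finite-level systems whose Gaussian inputs have no pure mode. Such a system may be a cascade in which the fields first meet a subsystem that is in equilibrium with them. That subsystem leaves no trace in the output. Theorem \ref{thm:main} says that there is no other obstruction: once the largest such subsystem has been split off, the conditional states are dense in the whole state space of the remainder, jointly with any register held by the observer. For a generic system there is nothing to split off. In particular, entanglement with the bath has no threshold in temperature or in driving strength (Corollary \ref{cor:ent}). The observer is assumed to have all the outputs, may store them coherently, and may select rare outcomes. We do not estimate the probability of those outcomes.

The proof starts from the device, due to Holevo, that underlies the reference probability method \cite{BvH06,Nurdin14}: a noise may be replaced by any other that acts in the same way on the vacuum. Like Gough \cite{Gough25}, we use the commutant of the Araki-Woods fields for this purpose. We apply the replacement to the whole noncommutative output algebra, so that selecting an outcome amounts to choosing the input state of a non-unitary evolution. We then remove the noise from that evolution by combining strong squeezing with group averaging. This step borrows from back-action evasion \cite{TC12} and dynamical decoupling \cite{VKL99}. Enlarging a cone of generators by conjugation and passage to extreme weights is a technique of Jurdjevic and Kupka \cite{JK81}.

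Section \ref{sec:prelim} sets up the model and the class of measurements. In Section \ref{sec:main} we state the main theorem, compare it with homodyne filtering for a two-level system, and then prove it. Section \ref{sec:conclu} concludes.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} We write $\imath=\sqrt{-1}$ and $\M_d$ for the complex $d\times d$ matrices, with inner product $\Tr(A^*B)$. For arrays of operators, $X^*$, $X^\top$ and $X^\#$ are the adjoint, the transpose and the entrywise adjoint. Tensor factors of the identity are often omitted. For a matrix $A$, put $\mathcal{K}_A(X)=AX+XA^*$. If $T$ maps $\C^a$ into $\C^b\otimes\mathcal{F}$, with $\mathcal{F}$ a Fock space, put
$$
\Phi[T](X)=\Tr_{\mathcal F}(TXT^*).
$$
If there is no Fock factor, $\Phi[T](X)=TXT^*$. A vector $\zeta\in\mathcal F$ is identified with the map $\psi\mapsto\psi\otimes\zeta$, and $\langle\zeta,T\rangle$ is the matrix obtained by taking the inner product in $\mathcal F$.

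\subsection{Gaussian fields and the system dynamics}

A system on $\C^d$, with Hamiltonian $H$ and coupling operators $L=(L_1,\ldots,L_n)^\top$, is driven by boson white noises $B=(B_1,\ldots,B_n)^\top$ in a zero-mean jointly Gaussian state. The It\=o table is $d\breve B\,d\breve B^*=F\,dt$, where $\breve B$ is the column formed by $B$ and $B^\#$. The unitary evolution solves \cite{HP84,Nurdin14}
\begin{equation}
dU=\bigl(dG+\tfrac12(dG)^2-\imath H\,dt\bigr)U,\qquad dG=dB^*L-L^*dB,\qquad U(0)=I. \label{eq:QSDE}
\end{equation}
Two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $F>0$, that is, the field has no vacuum or squeezed vacuum mode.
\item[(A2)] The system is irreducible: only scalars commute with $H$ and all $L_j,L_j^*$.
\end{itemize}

By (A1) and Williamson's normal form, there is an invertible Bogoliubov transformation $B=S_-B_0+S_+B_0^\#$ in which $B_0$ consists of independent thermal fields with occupation numbers $N_j>0$. Equation (\ref{eq:QSDE}) keeps its form when $B,L$ are replaced by $B_0$ and $S_-^*L-S_+^\top L^\#$. This changes neither (A2) nor the algebra generated by the fields. \emph{From now on $B$ and $L$ denote these transformed quantities.} We set
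$$
\kappa_j=\sqrt{(N_j+1)/N_j}>1
$$
and use the Araki-Woods representation $B_j=\sqrt{N_j+1}\,A_{1j}+\sqrt{N_j}\,A_{2j}^*$, where the $A_{1j},A_{2j}$ are $2n$ annihilation processes on a Fock space $\mathcal F$ with vacuum $\Omega$.

With $\mathcal C_j(x)=(N_j+1)L_jx-N_jxL_j$, the generator of the master equation is
\begin{equation}
\mathcal L_{H,L}=\mathcal K_{-\imath H}+\mathcal D_L,\qquad
\mathcal D_L(x)=\tfrac12\sum_j\bigl([\mathcal C_j(x),L_j^*]+[L_j,\mathcal C_j(x^*)^*]\bigr). \label{eq:Lindblad}
\end{equation}
The support of a stationary state is invariant under $L_j$, $L_j^*$ and $H$, so every stationary state is invertible by (A2). The line through two distinct stationary states would contain a singular one. Hence there is a unique stationary state $\rho_\infty$, and $\rho_\infty>0$.

\subsection{Conditioning on the output}

Let $\mathscr M_t$ be the von Neumann algebra generated by the Weyl operators of $B$ on $[0,t]$, with $\mathscr M_0=\C I$. The output observables up to time $t$ form the algebra $U(t)^*\mathscr M_tU(t)$. The observer has no access to $A_{1j}$ and $A_{2j}$ separately, but may hold a finite-dimensional register.

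An \emph{output operation} from $\M_d\otimes\M_k$ to $\M_d\otimes\M_{k'}$ is a finite sum of maps
$$
\Phi[ZU(t)\Omega],\qquad Z\ \hbox{a $k'\times k$ matrix with entries in $\mathscr M_t$},
$$
with a common $t\ge0$. Up to a positive factor, it describes one outcome of an instrument that acts on the output and the register only. Define
$$
\mathscr R_k=\hbox{closure of }\Bigl\{\frac{\Psi(\rho_\infty)}{\Tr\,\Psi(\rho_\infty)}\Bigr\},
$$
where $\Psi$ runs over the output operations from $\M_d$ to $\M_d\otimes\M_k$ with $\Psi(\rho_\infty)\ne0$. Thus $\mathscr R_1$ is the closure of the set of system states conditioned on events of positive probability, over all measurements of the output. Every quantum filter started at $\rho_\infty$ takes its values in $\mathscr R_1$ almost surely, since its conditional mean on any such event lies there.

\subsection{Two standard tools}
\label{sec:tools}

\textbf{Squeezing.} Let $Y_1,\ldots,Y_r$ be linear combinations of finitely many creation and annihilation operators. Suppose either that they are self-adjoint and commute, or that $r=1$ and $[Y_1,Y_1^*]>0$. Then for each $\delta>0$ there is a unit vector $\zeta$, given by an even polynomial in the creation operators applied to the vacuum, with
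\begin{equation}
\|Y_a\zeta\|\le\delta\quad\hbox{for all }a. \label{eq:squeeze}
\end{equation}
Indeed, a Bogoliubov transformation turns the $Y_a$ into combinations of position operators in the first case, and $Y_1$ into a multiple of an annihilation operator in the second. Take a narrow centred Gaussian vector or the vacuum, respectively, transform back, and truncate the particle number.

\textbf{Lie algebras} (see \cite{Knapp02}). A complex Lie algebra $\mathfrak a\subset\M_d$ that is closed under adjoints is the orthogonal sum of its centre $\mathfrak z$ and of simple ideals, all closed under adjoints. The sum of the simple ideals is $\mathfrak s=[\mathfrak a,\mathfrak a]$. The anti-Hermitian elements of $\mathfrak s$, or of a simple ideal, generate a compact group. Each simple ideal contains a Hermitian matrix $D$ with integer spectrum and a unit vector $E$ such that the largest eigenvalue of $[D,\cdot\,]$ on $\mathfrak a$ is $2$, with eigenspace $\C E$. These are the coroot and the root vector of the highest root. Derivations of semisimple Lie algebras, and of $*$-subalgebras of $\M_d$, are inner.

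\section{Main results}
\label{sec:main}

\subsection{Equilibrium factors and the range of the filter}

An \emph{equilibrium factorization} is a unitary identification $\C^d=\C^q\otimes\C^p$, together with a density matrix $\gamma>0$ on $\C^q$, such that
\begin{gather}
L_j=L_j'\otimes I+I\otimes L_j'',\qquad H=H'\otimes I+I\otimes H''+H_{12}, \label{eq:cascade}\\
H_{12}=\frac1{2\imath}\sum_j\bigl(L_j'\otimes L_j''^*-L_j'^*\otimes L_j''\bigr),\notag\\
[H',\gamma]=0,\qquad (N_j+1)L_j'\gamma=N_j\gamma L_j'\quad\hbox{for all }j, \label{eq:balance}
\end{gather}
with $H',H''$ Hermitian. Equation (\ref{eq:cascade}) is the series product \cite{GJ09} in which the fields meet the first factor and then the second. Equation (\ref{eq:balance}) says that the first factor is in detailed balance with the fields. The trivial factorization $q=1$, $p=d$ always exists.

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2), and choose an equilibrium factorization with $p$ as small as possible. Then for every $k\ge1$,
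$$
\mathscr R_k=\{\gamma\otimes\sigma:\ \sigma\hbox{ is a density matrix on }\C^p\otimes\C^k\}.
$$
The subalgebra $I\otimes\M_p$ is the same for all such minimal factorizations.
\end{theorem}

\begin{remark}
By (\ref{eq:balance}), $L_j'$ is similar to $\kappa_j^2L_j'$, so it is nilpotent. Hence $q$ divides the algebraic multiplicity of every eigenvalue of $L_j$. If some $L_j$ has a simple eigenvalue, as is generically the case, then $p=d$. All pure states of the system, and a maximally entangled state of rank $d$, can then be heralded to any accuracy.
\end{remark}

The stationary rate of entropy production is
$$
{\rm ep}=\sum_j\log(\kappa_j^2)\,\Tr\bigl(\rho_\infty((N_j+1)L_j^*L_j-N_jL_jL_j^*)\bigr).
$$
Let $\varpi_t$ be the state on $\M_d\otimes\mathscr M_t$ given by $U(t)(\rho_\infty\otimes|\Omega\rangle\langle\Omega|)U(t)^*$. It is called entangled if it is not a limit of mixtures of product states.

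\begin{corollary}
\label{cor:ent}
Assume (A1), (A2) and $\Tr L_j=0$ for all $j$. If ${\rm ep}=0$, then $\varpi_t$ is a product state for all $t$. Otherwise $\varpi_t$ is entangled for all sufficiently large $t$, and output operations herald a Bell pair between the second factor and a qubit register with fidelity arbitrarily close to one.
\end{corollary}

One inclusion in the theorem is a direct computation.

\begin{proposition}
\label{prop:upper}
For every equilibrium factorization, $\rho_\infty\in\gamma\otimes\M_p$ and $\mathscr R_k\subset\gamma\otimes\M_p\otimes\M_k$.
\end{proposition}
\begin{proof}
By (\ref{eq:balance}), $\mathcal C_j(\gamma\otimes y)=\gamma\otimes\mathcal C_j''(y)$, where $\mathcal C_j''$ is built from $L_j''$. Also $L_j'^*\gamma=(N_j+1)[L_j'^*,\gamma]$ and $\gamma L_j'^*=N_j[L_j'^*,\gamma]$, so that
$$
[L_j'^*\otimes L_j'',\gamma\otimes y]+[\gamma,L_j'^*]\otimes\mathcal C_j''(y)=0.
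$$
This identity and its adjoint cancel the cross terms in (\ref{eq:Lindblad}), leaving $\mathcal L_{H,L}(\gamma\otimes y)=\gamma\otimes\mathcal L_{H'',L''}(y)$. By uniqueness, $\rho_\infty\in\gamma\otimes\M_p$.

Let $W(t)=\exp\sum_j\int_0^t(f_j\,dB_j^*-\bar f_j\,dB_j)$ for step functions $f_j$, and put
$$
x(t)=\Tr_{\mathcal F}\bigl(W(t)U(t)(\rho_\infty\otimes|\Omega\rangle\langle\Omega|)U(t)^*\bigr)/\langle\Omega,W(t)\Omega\rangle .
$$
The quantum It\=o rule gives
$$
\dot x=\mathcal L_{H,L}(x)+\sum_j\bigl(f_j\,\mathcal C_j(x^*)^*-\bar f_j\,\mathcal C_j(x)\bigr),
$$
so $x(t)\in\gamma\otimes\M_p$. These Weyl operators span a $\sigma$-weakly dense subspace of $\mathscr M_t$. The partial trace therefore lies in $\gamma\otimes\M_p$ when $W(t)$ is replaced by any element of $\mathscr M_t$. Apply this to the products $Z_b^*Z_a$ of the entries of a column $Z$.
\end{proof}

\subsection{A two-level system coupled to a single thermal field}

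Before proving the reverse inclusion, we show that homodyne filtering does not suffice for it. Let $d=2$, $n=1$, $L=\sigma_-$ and $H=\frac\lambda2\sigma_x$ with $\lambda\ne0$, and put $\nu=2N+1$. The only density matrix with $(N+1)L\gamma_0=N\gamma_0L$ is the Gibbs state $\gamma_0$, which does not commute with $H$. Hence $p=2$, and Theorem \ref{thm:main} says that $\mathscr R_1$ is the whole Bloch ball.

The unnormalized homodyne filter, with a predictable phase $\phi_t$, solves \cite{Nurdin14,OAG26}
\begin{equation}
dx=\mathcal L_{H,L}(x)\,dt+\mathcal K_{C_t}(x)\,dY,\qquad
C_t=\nu^{-1/2}\bigl((N+1)e^{-\imath\phi_t}L-Ne^{\imath\phi_t}L^*\bigr), \label{eq:homodyne}
\end{equation}
where the record is normalized so that $dY^2=dt$.

\begin{proposition}
Suppose that $r_*=\nu|\lambda|/\sqrt{N(N+1)}<1$. Then every solution of (\ref{eq:homodyne}) with $x(0)=\rho_\infty$ satisfies, almost surely and for all $t$,
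$$
\frac{x(t)}{\Tr\,x(t)}\ \ge\ \frac{1-r_*}{1+r_*}\,\gamma_0 .
$$
\end{proposition}
\begin{proof}
Write $\gamma_0^{-1/2}x\gamma_0^{-1/2}=u_0I+u\cdot\vec\sigma$, and put $r=|u|/u_0\le1$ and $z=u_z/u_0$. The matrix $\gamma_0^{-1/2}C_t\gamma_0^{1/2}$ is anti-Hermitian. So the noise only rotates $u$, and its It\=o correction to $d|u|^2$ is at most $(\nu-\nu^{-1})|u|^2dt$. The dissipator contributes $-u_z$ to the drift of $u_0$ and $-\frac\nu2(u_x,u_y,2u_z)$ to that of $u$. The Hamiltonian contributes a rotation, together with $2g\cdot u$ and $2u_0g$ respectively, for a fixed vector $g$ of length $r_*/4\nu$. Thus $r^2$ has no martingale part, and
$$
\frac{d}{dt}r^2\le-\frac{r^2}\nu-\nu z^2+2r^2z+\frac{r_*}{\nu}\,r(1-r^2)\le\frac{r(1-r^2)(r_*-r)}{\nu}.
$$
Hence the convex cone $\{r\le r_*\}$ is invariant. The same inequality holds for the master equation, so this cone contains $\rho_\infty$. On the cone, $(1-r_*)u_0\gamma_0\le x\le(1+r_*)u_0\gamma_0$, which gives the bound.
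\end{proof}

\subsection{Attainable maps and their generators}

Call a map \emph{attainable} if it is a limit of output operations. Attainable maps are closed under limits, positive multiples, and tensoring with the identity on another register. They are closed under composition, by using successive time intervals and the cocycle property of $U$. They include all completely positive maps on the registers alone, by taking $t=0$. Define
$$
\mathscr I=\{A\in\M_d:\ \Phi[I\otimes|0\rangle+A\otimes|1\rangle]\hbox{ is attainable}\},\qquad \mathscr N=\mathscr I\cap\mathscr I^*.
$$

\begin{lemma}
\label{lem:algebra}
$\mathscr I$ is a unital algebra, and $\Phi[T]$ is attainable for every rectangular matrix $T$ with entries in $\mathscr I$.
\end{lemma}
\begin{proof}
Given $A_1,\ldots,A_r\in\mathscr I$, compose the corresponding maps, each with a fresh qubit. The result is $\Phi$ of a column whose entries include $I$, all the $A_a$, and $A_2A_1$. Tensoring with a register and applying a scalar matrix to the registers produces any matrix with entries in the span of these.
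\end{proof}

Let $\mathfrak W$ be the set of linear maps $\mathcal G$ on $\M_d\otimes\M_2$ such that $e^{t\mathcal G}$ is attainable for all $t\ge0$. By the Trotter formula it is a closed convex cone. If maps of the form ${\rm id}+s\mathcal G+o(s)$ are attainable as $s\downarrow0$, then taking powers shows that $\mathcal G\in\mathfrak W$. If $\Phi[g]$ and $\Phi[g^{-1}]$ are attainable, then $\mathfrak W$ is invariant under $\mathcal G\mapsto\Phi[g]\,\mathcal G\,\Phi[g^{-1}]$. We call this \emph{conjugation by $g$}. It sends $\Phi[T]+\mathcal K_A$ to $\Phi[gTg^{-1}]+\mathcal K_{gAg^{-1}}$. Put
$$
\mathfrak w=\{A\in\M_d:\ \mathcal K_{A\otimes I}\in\mathfrak W\},\qquad\mathfrak e=\mathfrak w\cap(-\mathfrak w).
$$
Then $\mathfrak e$ is the real Lie algebra of the closed group
$$
\mathsf E=\{g\in GL_d(\C):\ \Phi[g]\hbox{ and }\Phi[g^{-1}]\hbox{ are attainable}\}.
$$
Let $m=|1\rangle\langle0|\in\M_2$. We will use two rules:
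\begin{equation}
[\mathfrak e,\mathscr I]\subset\mathscr I,\qquad\qquad \mathcal K_{A\otimes m}\in\mathfrak W\ \Longrightarrow\ A\in\mathscr I. \label{eq:rules}
\end{equation}
The first holds because $g\mathscr Ig^{-1}=\mathscr I$ for $g\in\mathsf E$. For the second, apply $e^{A\otimes m}=I+A\otimes m$ to a register prepared in $|0\rangle$.

\subsection{A reference probability formula for arbitrary measurements}

For a short interval $[0,s]$ put $a_{ij}=A_{ij}(s)/\sqrt s$. Rescaling the interval to $[0,1]$, we regard these as fixed operators, independent of $s$. Let $\mathcal P$ be the space of polynomials in the $a_{ij}^*$ applied to $\Omega$, and let
$$
b_j=\sqrt{N_j+1}\,a_{1j}+\sqrt{N_j}\,a_{2j}^*,\qquad \tilde b_j=\sqrt{N_j}\,a_{1j}^*+\sqrt{N_j+1}\,a_{2j}.
$$
The modes $b_j=B_j(s)/\sqrt s$ are accessible to the observer. The modes $\tilde b_j$ commute with all $b_k,b_k^*$ and satisfy the canonical commutation relations.

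For \emph{any} pair $(H,L)$ of a Hamiltonian and $n$ coupling operators on $\C^d$, define
\begin{gather*}
\xi=\sum_j\bigl(\kappa_jL_j\otimes\tilde b_j-\kappa_j^{-1}L_j^*\otimes\tilde b_j^*\bigr),\qquad K_0=-\imath H-\tfrac12\sum_j[L_j^*,L_j],\\
V_s=I+\sqrt s\,\xi+s\bigl(K_0+\tfrac12\xi^2\bigr).
\end{gather*}
Call a family $T_s$ \emph{realizable} if $\Phi[T_s]$ is within $O(s^{3/2})$ of an attainable map. Call $(H,L)$ \emph{available} if $V_s\zeta$ is realizable for every finite column $\zeta$ of vectors in $\mathcal P$. Attainability always refers to the physical system (\ref{eq:QSDE}).

\begin{lemma}
\label{lem:reference}
The physical pair $(H,L)$ is available.
\end{lemma}
\begin{proof}
In the Araki-Woods representation, (\ref{eq:QSDE}) has creation coefficients $M_{1j}=\sqrt{N_j+1}L_j$ and $M_{2j}=-\sqrt{N_j}L_j^*$, and drift $K=-\imath H-\frac12\sum_\alpha M_\alpha^*M_\alpha$. The $r$-particle part of $U(s)\Omega$ has the time-ordered kernel
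$$
e^{(s-t_r)K}M_{\alpha_r}\cdots e^{(t_2-t_1)K}M_{\alpha_1}e^{t_1K},
$$
and so has norm at most $(Cs)^{r/2}/\sqrt{r!}$. With $\eta=\sum_\alpha M_\alpha\otimes a_\alpha^*$ it follows that
$$
U(s)\Omega=\bigl(I+\sqrt s\,\eta+s(K+\tfrac12\eta^2)\bigr)\Omega+s\varrho+O(s^{3/2}).
$$
Here $\varrho$ is a fixed two-particle term with range orthogonal to $\C^d\otimes\mathcal P$. The error bound remains valid after applying any power of the number operator. Direct calculation gives $\xi\Omega=\eta\Omega$ and
$$
\xi^2\Omega=\eta^2\Omega-\sum_j\bigl((N_j+1)L_jL_j^*+N_jL_j^*L_j\bigr)\Omega .
$$
Hence $U(s)\Omega=V_s\Omega+s\varrho+O(s^{3/2})$.

Since all $N_j>0$, induction on the degree shows that each vector of $\mathcal P$ is a polynomial in the $b_j,b_j^*$ applied to $\Omega$. Write $\zeta=Z\Omega$ with $Z$ a column of such polynomials. As $Z$ commutes with $V_s$,
$$
ZU(s)\Omega=V_s\zeta+sZ\varrho+O(s^{3/2}).
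$$
The adjoints of the entries of $Z$ preserve $\mathcal P$, so $Z\varrho$ is orthogonal to $\mathcal P$ in the Fock factor. Therefore $\Phi[ZU(s)\Omega]=\Phi[V_s\zeta]+O(s^{3/2})$. Finally, $\Phi[ZU(s)\Omega]$ is the limit as $R\to\infty$ of the output operations obtained by replacing $Z$ with the bounded column $Z\,1_{[0,R]}(\sum_jb_j^*b_j)$.
\end{proof}

For an available pair, the following families are realizable.
\begin{itemize}
\item[(R1)] $V_sW_s$, where $W_s$ is a polynomial in $\sqrt s$ whose coefficients are matrices with entries in $\mathscr I\otimes\mathcal P$.
\item[(R2)] $\bigl(g_rV^{(r)}_{w_rs}g_r^{-1}\bigr)\cdots\bigl(g_1V^{(1)}_{w_1s}g_1^{-1}\bigr)\zeta$, where $g_k\in\mathsf E$, $w_k>0$, $\zeta\in\mathcal P^{\otimes r}$, and $V^{(k)}$ uses the $k$-th copy of the modes.
\end{itemize}
For (R1), expand $W_s$ in finitely many $A_a\in\mathscr I$ and $\zeta_i\in\mathcal P$. Apply the column $(A_a)$, then the column $(V_s\zeta_i)$, and then apply the scalar matrix of expansion coefficients to the registers. For (R2), expand $\zeta$ in product vectors, use one register for each of the $r$ steps, and combine the registers at the end in the same way.

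Suppose that $T_s=\zeta+\sqrt s\,T_1+sT_2+O(s^{3/2})$ is realizable on $\C^d\otimes\C^2$, where $\zeta$ is a unit vector and $\langle\zeta,T_1\rangle=0$. Expanding $\Phi[T_s]$ to order $s$ gives
\begin{equation}
\Phi[T_1]+\mathcal K_{\langle\zeta,T_2\rangle}\in\mathfrak W. \label{eq:generator}
\end{equation}
For $\kappa>0$ define the real-linear map
$$
c_\kappa(A)=\kappa A-\kappa^{-1}A^*.
$$

\begin{lemma}
\label{lem:basic}
If $(H,L)$ is available, then $\mathcal L_{H,L}\in\mathfrak W$ and $c_{\kappa_j}(zL_j)\in\mathfrak e$ for all $j$ and all $z\in\C$.
\end{lemma}
\begin{proof}
The first claim is (\ref{eq:generator}) for $T_s=V_s\Omega$. For the second, let $\zeta$ be the normalization of $(1+za_{2j}^*)\Omega$. Then $\Phi[V_s\zeta]={\rm id}+\sqrt s\,\mathcal K_{\langle\zeta,\xi\zeta\rangle}+O(s)$, and $\langle\zeta,\xi\zeta\rangle$ is a positive multiple of $c_{\kappa_j}(zL_j)$. Apply this to $z$ and to $-z$.
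\end{proof}

\subsection{Removing the thermal noise}

We need four constructions. The first undoes the part of the system that the observer already controls. Write $\mathscr N^c$ for the commutant of $\mathscr N$ in $\M_d$.

\begin{lemma}
\label{lem:undo}
Let $(H,L)$ be available, with $L_j=L_j'+L_j''$, $L_j'\in\mathscr N^c$ and $L_j''\in\mathscr N$. Put $H_{12}=\frac1{2\imath}\sum_j(L_j'L_j''^*-L_j'^*L_j'')$. Then $(H-H_{12}-H'',L')$ is available for every Hermitian $H''\in\mathscr N$.
\end{lemma}
\begin{proof}
Split $\xi=\xi'+\xi''$ accordingly. The commutation relations give $[\xi'',\xi']=2\imath H_{12}$. Let $R=\imath H''+\frac12\sum_j[L_j''^*,L_j'']$. Then
$$
V_s\bigl(I-\sqrt s\,\xi''+s(R+\tfrac12\xi''^2)\bigr)=I+\sqrt s\,\xi'+s\bigl(K_0+R+\imath H_{12}+\tfrac12\xi'^2\bigr)+O(s^{3/2}).
$$
Up to the error term, the right side is $V_s$ for the new pair. The left side applied to any column $\zeta$ is realizable by (R1).
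\end{proof}

The second construction amplifies the Hamiltonian while leaving the noise fixed.

\begin{lemma}
\label{lem:amplify}
Let $(H,L)$ be available and let $A$ be a normal matrix commuting with all $L_j,L_j^*$. Suppose that for some $\kappa>1$ we have $c_\kappa(zA)\in\mathfrak e$ for all $z\in\C$. Write $H=\sum_\ell H_\ell$ with $[A,H_\ell]=\ell H_\ell$. Then $\C H_\ell+\C H_\ell^*\subset\mathfrak e$ for every $\ell\ne0$.
\end{lemma}
\begin{proof}
By normality, $[A^*,H_\ell]=\bar\ell H_\ell$ and $H_{-\ell}=H_\ell^*$. Conjugation by $\exp c_\kappa(zA)$ fixes $\mathcal D_L$ and multiplies $H_\ell$ by $\exp(\kappa z\ell-\kappa^{-1}\overline{z\ell})$. Among the $\ell\ne0$ with $H_\ell\ne0$, choose one of largest modulus, and put $z=(t+\imath r)/\ell$ with $t,r$ real. Every other $\ell'$ that occurs has ${\rm Re}(\ell'/\ell)<1$. Conjugate $\mathcal K_{-\imath H}+\mathcal D_L\in\mathfrak W$, divide by $e^{(\kappa-1/\kappa)t}$, and let $t\to\infty$. This gives
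$$
-\imath e^{\imath(\kappa+1/\kappa)r}H_\ell\in\mathfrak w\quad\hbox{for all }r.
$$
So $\C H_\ell\subset\mathfrak e$, and likewise $\C H_{-\ell}\subset\mathfrak e$. We may now delete these two components from $H$ without leaving $\mathfrak W$, and repeat.
\end{proof}

The third construction correlates several time intervals, so that their total noise is commutative and can be squeezed away. Put $u_j=c_{\kappa_j}(L_j)$ and $v_j=c_{\kappa_j}(\imath L_j)$.

\begin{lemma}
\label{lem:cancel}
Let $(H,L)$ be available, and let $\mathfrak g\subset\mathfrak e$ be a real Lie algebra containing all $u_j,v_j$. Let $\mathsf G$ be the group generated by $\exp\mathfrak g$, and put
$$
\beta=\sum_j(u_j\otimes v_j-v_j\otimes u_j)\in\mathfrak g\otimes_{\mathbb R}\mathfrak g .
$$
If $g_1,\ldots,g_r\in\mathsf G$ and $w_1,\ldots,w_r>0$ satisfy $\sum_kw_k{\rm Ad}_{g_k}\beta=0$, then $-\imath\sum_kw_kg_kHg_k^{-1}\in\mathfrak w$.
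\end{lemma}
\begin{proof}
Write $\tilde b_j=Q_j+\imath P_j$ with $Q_j,P_j$ self-adjoint, so that $[Q_j,P_j]=\imath/2$ and $\xi=\sum_j(u_j\otimes Q_j+v_j\otimes P_j)$. In a real basis $(e_a)$ of $\mathfrak g$,
$$
\xi_k:=\sqrt{w_k}\,g_k\xi^{(k)}g_k^{-1}=\sum_ae_a\otimes y_{ka},
$$
where the $y_{ka}$ are self-adjoint quadratures of the $k$-th copy of the modes. Put $Y_a=\sum_ky_{ka}$ and $\Xi=\sum_k\xi_k=\sum_ae_a\otimes Y_a$. The commutator $[Y_a,Y_b]$ is $\imath/2$ times the $(a,b)$ coefficient of $\sum_kw_k{\rm Ad}_{g_k}\beta$, so it vanishes. Choose an even unit vector $\zeta\in\mathcal P^{\otimes r}$ satisfying (\ref{eq:squeeze}). The family (R2) has
$$
T_1=\Xi\zeta,\qquad T_2=\Bigl(\sum_kw_kg_kK_0g_k^{-1}+\tfrac12\Xi^2+\tfrac12\sum_{k>l}[\xi_k,\xi_l]\Bigr)\zeta ,
$$
and $\langle\zeta,T_1\rangle=0$ by parity. Both $\Phi[T_1]$ and $\langle\zeta,\Xi^2\zeta\rangle$ are $O(\delta^2)$. For $k\ne l$, the operators $y_{ka}$ and $y_{lb}$ commute and are self-adjoint, so
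$$
\langle\zeta,[\xi_k,\xi_l]\zeta\rangle=\sum_{a,b}\langle\zeta,y_{ka}y_{lb}\zeta\rangle\,[e_a,e_b]\in\mathfrak g .
$$
These terms may be large, but they lie in $\mathfrak e$ and can be subtracted from (\ref{eq:generator}). Letting $\delta\to0$ gives $\sum_kw_kg_kK_0g_k^{-1}\in\mathfrak w$.

Finally, $[u_j,v_j]=2\imath[L_j,L_j^*]$. Applying the Lie bracket to $\sum_kw_k{\rm Ad}_{g_k}\beta=0$ therefore shows that the commutator terms of $K_0$ cancel in this sum.
\end{proof}

The fourth construction passes from control of the system to coherent control with a register. It depends on the strict inequality $\kappa_j>1$, that is, on the temperatures being finite.

\begin{lemma}
\label{lem:root}
Let $(H,L)$ be available, with all $L_j$ in a complex Lie algebra $\mathfrak a\subset\M_d$ that is closed under adjoints. Let $\mathfrak s_1$ be a simple ideal of $\mathfrak a$ with $\mathfrak s_1\subset\mathfrak e$. If some $L_j$ has a nonzero component in $\mathfrak s_1$, then $\mathfrak s_1\subset\mathscr N$.
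\end{lemma}
\begin{proof}
Take $D,E\in\mathfrak s_1$ as in Section \ref{sec:tools}. The component of $\xi$ along $E$ is $E\otimes Y$, where
\begin{gather*}
Y=\sum_j\bigl(\kappa_j\Tr(E^*L_j)\,\tilde b_j-\kappa_j^{-1}\Tr(E^*L_j^*)\,\tilde b_j^*\bigr),\\
\mu:=[Y,Y^*]=\sum_j\bigl(\kappa_j^2|\Tr(E^*L_j)|^2-\kappa_j^{-2}|\Tr(E^*L_j^*)|^2\bigr).
\end{gather*}
We are free to conjugate $(D,E)$ by the compact group of $\mathfrak s_1$. Let $\Pi$ be the orthogonal projection onto $\mathfrak s_1$. By Schur orthogonality, the average of $\mu$ over this group is
$$
\sum_j(\kappa_j^2-\kappa_j^{-2})\,\|\Pi L_j\|^2/\dim\mathfrak s_1>0 .
$$
So we may assume $\mu>0$. For $0<\delta\le1$, choose an even unit vector $\zeta\in\mathcal P$ with $\|Y\zeta\|\le\delta$. Then $\|Y^*\zeta\|^2=\mu+O(\delta^2)$.

For $\epsilon\in\C$, apply (R1) and (\ref{eq:generator}) to $V_s(I+\sqrt s\,\epsilon\,m\otimes Y^*)\zeta$. We obtain
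$$
\Phi[(\xi+\epsilon\,m\otimes Y^*)\zeta]+\mathcal K_{C}+\mathcal K_{\epsilon\langle\zeta,\xi Y^*\zeta\rangle\otimes m}\in\mathfrak W,\qquad C=K_0+\tfrac12\langle\zeta,\xi^2\zeta\rangle .
$$
Take $\epsilon=\delta e^{2(t-\imath\phi)}$ and conjugate by $g=e^{(t+\imath\phi)D}\in\mathsf E$. Then average over $\phi\in[0,2\pi]$, divide by $e^{4t}$, and let $t\to\infty$ with $\delta$ and $\zeta$ fixed. Note that
$$
g\xi g^{-1}=e^{2(t+\imath\phi)}\bigl(E\otimes Y+O(e^{-t})\bigr).
$$
The limit of the first term has norm at most a constant times $(\|Y\zeta\|+\delta\|Y^*\zeta\|)^2=O(\delta^2)$. The second term tends to zero, because $D$ has integer spectrum and so the average of $gCg^{-1}$ does not depend on $t$. The third tends to $\delta\|Y^*\zeta\|^2\mathcal K_{E\otimes m}$.

Dividing by $\delta$ and letting $\delta\to0$ gives $\mathcal K_{E\otimes m}\in\mathfrak W$. By (\ref{eq:rules}), $\mathscr I\cap\mathfrak s_1$ contains $E$ and is an ideal of $\mathfrak s_1$. Hence $\mathfrak s_1\subset\mathscr I$. Since $\mathfrak s_1^*=\mathfrak s_1$, the claim follows.
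\end{proof}

\subsection{Proof of the main theorem}

\begin{proposition}
\label{prop:lower}
There is an equilibrium factorization with $I\otimes\M_p=\mathscr N$.
\end{proposition}
\begin{proof}
\emph{Step 1: the system is a cascade.} By Lemmas \ref{lem:reference} and \ref{lem:basic} and by (\ref{eq:rules}), commutation with $c_{\kappa_j}(zL_j)$ preserves $\mathscr I$. By complex linearity, so does commutation with $L_j$ and with $L_j^*$. Both therefore preserve the $*$-algebra $\mathscr N$. Its derivations are inner, so
$$
L_j=L_j'+L_j'',\qquad L_j'\in\mathscr N^c,\qquad L_j''\in\mathscr N,
$$
and we may take $\Tr L_j'=0$. By Lemma \ref{lem:undo}, $(\tilde H,L')$ is available, where $\tilde H=H-H_{12}$.

For $A\in\mathscr N$, conjugate $\mathcal L_{\tilde H,L'}\in\mathfrak W$ by $I+tA\otimes m$, as Lemma \ref{lem:algebra} permits. This fixes $\mathcal D_{L'}$ and replaces $\tilde H$ by $\tilde H+t[A,\tilde H]\otimes m$. Dividing by $t\to\infty$ and using (\ref{eq:rules}) gives $[A,\tilde H]\in\mathscr I$. The same holds for $A^*$, so $[\mathscr N,\tilde H]\subset\mathscr N$. Hence $\tilde H=H'+H''$ with Hermitian $H'\in\mathscr N^c$ and $H''\in\mathscr N$.

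The centre of $\mathscr N$ now commutes with $H$ and all $L_j,L_j^*$, so it is trivial by (A2). Thus $\mathscr N=I\otimes\M_p$ and $\mathscr N^c=\M_q\otimes I$, and (\ref{eq:cascade}) holds. The pair $(H',L')$ is available by Lemma \ref{lem:undo}. It is irreducible on $\C^q$, since an element of $\M_q\otimes I$ that commutes with $H',L_j',L_j'^*$ also commutes with $H,L_j,L_j^*$.

It remains to prove (\ref{eq:balance}). \emph{For the rest of this proof we drop the primes and identify $\M_q$ with $\M_q\otimes I$.}

\emph{Step 2: a Lie algebra.} For $\kappa>0$ let
$$
\mathfrak a_\kappa=\{A\in\M_q:\ c_\kappa(zA)\in\mathfrak e\hbox{ for all }z\in\C\}.
$$
This is a complex subspace, $\mathfrak a_\kappa^*=\mathfrak a_{1/\kappa}$, and $L_j\in\mathfrak a_{\kappa_j}$ by Lemma \ref{lem:basic}. We have the identity
$$
[c_\kappa(A),c_\lambda(B)]=c_{\kappa\lambda}([A,B])-c_{\kappa/\lambda}([A,B^*]).
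$$
Subtracting the same identity for $(\imath A,\imath B)$ shows that $[\mathfrak a_\kappa,\mathfrak a_\lambda]\subset\mathfrak a_{\kappa\lambda}$. So $\mathfrak a=\sum_\kappa\mathfrak a_\kappa$ is a Lie algebra closed under adjoints, and we write $\mathfrak a=\mathfrak z\oplus\mathfrak s$. The real span $\mathfrak g$ of all the spaces $c_\kappa(\mathfrak a_\kappa)$ is a real Lie algebra with $\mathfrak g\subset\mathfrak e$ and $\mathfrak g+\imath\mathfrak g=\mathfrak a$.

Let $\mathfrak g_0$ be the projection of $\mathfrak g$ onto $\mathfrak s$. Its complex span is $\mathfrak s$, so its radical spans a solvable ideal of $\mathfrak s$ and must vanish. Hence
$$
\mathfrak g_0=[\mathfrak g_0,\mathfrak g_0]=[\mathfrak g,\mathfrak g]\subset\mathfrak g .
$$
The projection commutes with each $c_\kappa$. It follows that $\mathfrak a_\kappa=(\mathfrak a_\kappa\cap\mathfrak z)\oplus(\mathfrak a_\kappa\cap\mathfrak s)$, and that $\mathfrak g_0$ is spanned by the spaces $c_\kappa(\mathfrak a_\kappa\cap\mathfrak s)$.

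\emph{Step 3: $L_j\in\mathfrak s$.} The central component $A$ of $L_j$ is normal, lies in $\mathfrak a_{\kappa_j}$, and commutes with all $L_i,L_i^*$. By Lemma \ref{lem:amplify}, the components $H_\ell$ with $\ell\ne0$ lie in $\mathfrak a$. They therefore commute with $A$, and so they vanish. Thus $[A,H]=0$, and $A$ is a scalar by irreducibility. Since $L_j$ and all elements of $\mathfrak s$ are traceless, $A=0$.

\emph{Step 4: $\mathfrak g_0\cap\imath\mathfrak g_0=0$.} This intersection is a complex ideal of $\mathfrak s$. If it is nonzero, it contains a simple ideal $\mathfrak s_1$, and $\mathfrak s_1\subset\mathfrak e$. If some $L_j$ had a nonzero component in $\mathfrak s_1$, then Lemma \ref{lem:root} would give $\mathfrak s_1\subset\mathscr N\cap\mathscr N^c=\C I$, which is impossible. So all $L_j,L_j^*$ commute with $\mathfrak s_1$.

Lemma \ref{lem:amplify} then applies to each Hermitian $A\in\mathfrak s_1$, and gives
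$$
[A,H]=\sum_{\ell\ne0}[A,H_\ell]\in[\mathfrak s_1,\mathfrak a]\subset\mathfrak s_1 .
$$
So $H$ induces a derivation of $\mathfrak s_1$, and there is $J\in\mathfrak s_1$ such that $H-J$ commutes with $\mathfrak s_1$. Then $J$ commutes with $H$ and all $L_j,L_j^*$. It is therefore a scalar, and hence zero. But now all of $\mathfrak s_1$ commutes with $H,L_j,L_j^*$, contradicting irreducibility.

\emph{Step 5: the Gibbs state.} By Step 4, $\mathfrak s=\mathfrak g_0\oplus\imath\mathfrak g_0$. Let $\tau$ be the antilinear involution of $\mathfrak s$ that fixes $\mathfrak g_0$. For $A\in\mathfrak a_\kappa\cap\mathfrak s$ we have $2\kappa A=c_\kappa(A)-\imath c_\kappa(\imath A)$, whence
$$
-\tau(A)^*=\kappa^{-2}A .
$$
The left side is complex linear in $A$, so the sum $\mathfrak s=\sum_\kappa(\mathfrak a_\kappa\cap\mathfrak s)$ is direct. By Step 2, multiplication by $-2\log\kappa$ on $\mathfrak a_\kappa\cap\mathfrak s$ defines a derivation of $\mathfrak s$. It equals $[h,\cdot\,]$ for a unique $h\in\mathfrak s$. Since $\mathfrak a_\kappa^*=\mathfrak a_{1/\kappa}$, the matrix $h^*$ induces the same derivation, so $h=h^*$. Put $\gamma=e^{-h}/\Tr\,e^{-h}$. Then
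\begin{equation}
\gamma^tA\gamma^{-t}=\kappa^{2t}A\qquad\hbox{for }A\in\mathfrak a_\kappa\cap\mathfrak s,\ t\in\C. \label{eq:modular}
\end{equation}
By Step 3 this gives $(N_j+1)L_j\gamma=N_j\gamma L_j$. Note also that $h$ commutes with $\mathfrak a_1$.

\emph{Step 6: $[h,H]=0$.} By (\ref{eq:modular}), $\gamma^{-1/2}c_\kappa(A)\gamma^{1/2}=A-A^*$ for $A\in\mathfrak a_\kappa\cap\mathfrak s$. So $\gamma^{-1/2}\mathfrak g_0\gamma^{1/2}$ consists of the anti-Hermitian elements of $\mathfrak s$. Hence $\imath h\in\mathfrak g_0$, and the group $\mathsf G$ generated by $\exp\mathfrak g_0$ is compact. By Step 3 we may apply Lemma \ref{lem:cancel} to $\mathfrak g_0$.

Let $\mathcal O$ be the convex hull of the $\mathsf G$-orbit of $(H,\beta)$ in $\M_q\oplus(\mathfrak g_0\otimes_{\mathbb R}\mathfrak g_0)$. The lemma says that
\begin{equation}
(X,0)\in\mathcal O\ \Longrightarrow\ -\imath X\in\mathfrak w. \label{eq:hull}
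\end{equation}
The Haar average of $\beta$ is an invariant antisymmetric two-tensor. It vanishes, because all invariant two-tensors of a semisimple Lie algebra are symmetric. The Haar average $\bar H$ of $gHg^{-1}$ is the projection of $H$ onto the commutant of $\mathfrak s$ along $[\mathfrak s,\M_q]$. Both subspaces are closed under adjoints, so $\bar H$ is Hermitian. By (\ref{eq:hull}), $-\imath\bar H\in\mathfrak w$. The closure of the unitary semigroup $\{e^{-\imath t\bar H}:t\ge0\}$ is a group, so in fact $\imath\bar H\in\mathfrak e$.

The average $(\bar H,0)$ lies in the relative interior of $\mathcal O$. Indeed, an affine function that is nonnegative on the orbit and has zero average vanishes on the orbit. Next, conjugation by $e^{\imath th}\in\mathsf G$ multiplies each $L_j$ by a phase. It thus rotates each pair $(u_j,v_j)$ and fixes $\beta$. Put $\Delta_t=e^{\imath th}He^{-\imath th}-H$. Then $(\Delta_t,0)$ is a difference of two points of $\mathcal O$, so $(\bar H\pm w\Delta_t,0)\in\mathcal O$ for small $w>0$. By (\ref{eq:hull}) and $\imath\bar H\in\mathfrak e$, we get $\imath\Delta_t\in\mathfrak e$ for all real $t$.

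Write $\imath H=\sum_\omega X_\omega$ with $[h,X_\omega]=\omega X_\omega$. Then $X_{-\omega}=-X_\omega^*$ and
$$
\imath\Delta_t=\sum_{\omega>0}\bigl((\cos\omega t-1)\,c_1(X_\omega)+\sin\omega t\;c_1(\imath X_\omega)\bigr).
$$
The scalar functions of $t$ here are linearly independent, so $c_1(X_\omega)$ and $c_1(\imath X_\omega)$ lie in $\mathfrak e$. Thus $X_\omega\in\mathfrak a_1$ for $\omega>0$. Since $h$ commutes with $\mathfrak a_1$, these $X_\omega$ vanish. Hence $[H,\gamma]=0$, and (\ref{eq:balance}) is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First take the factorization of Proposition \ref{prop:lower}. Given $\sigma$, let $\chi\in\C^p\otimes\C^k\otimes\C^{k'}$ purify it, and let $v\in\C^p$ be a unit vector. The column $T=I\otimes|\chi\rangle\langle v|$ has entries in $\mathscr N$, so $\Phi[T]$ is attainable by Lemma \ref{lem:algebra}. Since $0<\rho_\infty\in\gamma\otimes\M_p$, the matrix $\Phi[T](\rho_\infty)$ is a positive multiple of $\gamma\otimes|\chi\rangle\langle\chi|$. Discarding $\C^{k'}$ gives $\gamma\otimes\sigma\in\mathscr R_k$. With Proposition \ref{prop:upper}, this proves the formula for this factorization.

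In particular $\mathscr R_1$ spans $\gamma\otimes\M_p$. By Proposition \ref{prop:upper}, this space is contained in the corresponding space of every equilibrium factorization. So $p$ is minimal, and every minimal factorization has the same space $\gamma\otimes\M_p$. It therefore satisfies the same formula and has the same algebra $(\gamma\otimes\M_p)\rho_\infty^{-1}=I\otimes\M_p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ent}]
We use a standard computation; see \cite{Spohn78}. Write $\rho_\infty=\sum_ar_a|a\rangle\langle a|$. Subtracting $\Tr(\mathcal L_{H,L}(\rho_\infty)\log\rho_\infty)=0$ from ep gives
$$
{\rm ep}=\sum_{j,a,b}|\langle b|L_j|a\rangle|^2\bigl((N_j+1)r_a-N_jr_b\bigr)\log\frac{(N_j+1)r_a}{N_jr_b}.
$$
All terms are nonnegative, so ${\rm ep}=0$ if and only if $\mathcal C_j(\rho_\infty)=0$ for all $j$. In that case $[H,\rho_\infty]=0$ by (\ref{eq:Lindblad}), and $p=1$. Conversely, if $p=1$, then the scalars $L_j''$ vanish because $L_j$ and $L_j'$ are traceless. Then $\mathcal C_j(\rho_\infty)=0$ by (\ref{eq:balance}), and ${\rm ep}=0$.

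If $p=1$, conditioning on any positive element of $\mathscr M_t$ leaves the system in the state $\gamma$, so $\varpi_t$ is a product. If $p\ge2$, apply Theorem \ref{thm:main} with $k=2$ and $\sigma$ a Bell state. A sufficiently good approximation of $\gamma\otimes\sigma$ is entangled between system and register. It is obtained from some $\varpi_t$ by an operation on the field and the register alone, so $\varpi_t$ is entangled. For later times, apply the same operation to the last $t$ time units and use stationarity.
\end{proof}

\section{Conclusion}
\label{sec:conclu}

For irreducible finite-level systems driven by Gaussian white noise with $F>0$, we have found all states that can be approached by conditioning on the output. Thermal noise hides an upstream equilibrium factor completely, and places no restriction on the conditional states of the remaining factor. In the weakly driven two-level example, the bound on the purity of the homodyne filter is therefore a property of that measurement and not of the thermal output. The theorem does not cover mixtures of pure and thermal input modes, unobserved outputs, or infinite-dimensional systems. It also leaves open the best trade-off between accuracy, observation time and heralding probability.

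\end{document}
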